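\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\bf Proof:}]}{\hspace*{\fill}$\Box$\end{trivlist}}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Game}{{\cal G}}
\newcommand{\Sys}{{\cal S}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\PoS}{\mathsf{PoS}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qfin}{q_{\mathrm{fin}}}
\newcommand{\PTIME}{\textbf{P}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\PSPACE}{\textbf{PSPACE}}
\newcommand{\EXPSPACE}{\textbf{EXPSPACE}}

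\begin{document}

\title{Equilibria in Quantitative Concurrent Games\\ with Negative Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quantitative concurrent graph game, each agent wants to reach a target
set and to pay as little as possible on the way. For nonnegative costs, the
existence of a pure Nash equilibrium is known to be NP-complete, and to be
decidable in polynomial time when the number of players is fixed and the costs
are given in unary. We allow arbitrary integer costs, so that transitions may
also carry rewards. For two players and unary costs, we show that the problem
is still solvable in polynomial time, although every equilibrium may need
exponentially many steps to reach the target. For three players it is
undecidable, even in turn-based games with costs in $\{-1,0,1\}$. For any fixed
number of players and unary costs, we give a polynomial-time algorithm for
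\emph{tame} games, in which every cycle of negative cost for a player contains
a state from which that player cannot be kept from its target. All games with
nonnegative costs are tame. With binary costs, the two-player problem and the
tame problem for a fixed number of players are PSPACE-complete. The tame
problem for an unbounded number of players is EXPSPACE-complete. The upper
bounds also apply to cost thresholds and to Pareto optimality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fleets of robots, markets and energy grids consist of agents that share an
environment but pursue their own goals. A controller for such a system is of
little use if some agent gains by ignoring it. Controller synthesis for
multi-agent systems is therefore often phrased as the search for a \emph{Nash
equilibrium} in a game on a finite graph, whose vertices are the states of the
system and whose edges are the joint actions of the agents.

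A basic quantitative model of this kind gives each agent a set of target states
and a cost on every transition. It was studied by Klimo\v{s}, Larsen,
\v{S}tefa\v{n}\'ak and Thaarup~\cite{KLST12} and by Almagor, Alur and
Bansal~\cite{AAB18}. Both papers show that the existence of a pure Nash
equilibrium is NP-complete. The latter also proves that, for a fixed number of
players and unary costs, all Pareto-optimal equilibrium costs can be computed in
polynomial time.

These results assume that costs are nonnegative. The assumption is used in an
essential way: deleting a cycle from a play then harms nobody, so only short
plays need to be examined. But agents earn as well as spend. A house in a smart
grid, for instance, both buys and sells electricity. With this application in
mind, Brihaye, Dhar, Geeraerts, Haddad and Monmege~\cite{BDGHM16} considered
integer costs. They gave a sufficient condition for equilibria to exist in
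turn-based games, and a heuristic for finding them. To our knowledge, it has not
been known whether existence is decidable with integer costs, even for two
players.

This paper determines how far the polynomial-time theorem of~\cite{AAB18} extends
beyond nonnegative costs. Throughout, strategies are pure and actions are
observed. For two players no assumption on signs is needed: with unary integer
costs, existence is decidable in polynomial time
(Theorem~\ref{thm:two}). For three players the problem is undecidable
(Theorem~\ref{thm:undec}). For any fixed number of players and unary costs, it is
enough to assume that the game is \emph{tame}: no player has a negative cycle
inside the region where the others can keep it from its target
(Theorem~\ref{thm:tame}). This contains the theorem of~\cite{AAB18} as a special
case (Corollary~\ref{cor:pareto}). With binary costs, both tractable cases become
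PSPACE-complete, and for tame games with unboundedly many players the problem is
EXPSPACE-complete (Theorem~\ref{thm:hard}). We close with consequences for the
price of stability.

Our approach is to read a play backwards. The remaining costs of the players then
behave as integer counters that are compared with lower bounds at some steps and
are unconstrained at the others. For tame games, this is coverability in a vector
addition system. In general it is not, because a counter can fall arbitrarily
low between two comparisons. The main technical work is to show that such systems
are tractable with two counters and undecidable with three.

\section{Quantitative concurrent graph games}
\label{sec:games}

\paragraph{Model description}
We use the model of~\cite{AAB18}, with integer costs. A \emph{game} is a tuple
$\Game=\langle\Omega,V,\{\Act_\alpha\}_{\alpha\in\Omega},v_0,\delta,\cost,F\rangle$.
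Here $\Omega=\{1,\dots,k\}$, with $k\ge2$, is the set of players, $V$ is a finite
set of states, and $v_0$ is the initial state. Player $\alpha$ has a finite
nonempty set of actions $\Act_\alpha$ and a target set $F_\alpha\subseteq V$. A
state $v$ and an action vector $\vec a\in\prod_\alpha\Act_\alpha$ determine a
\emph{transition} $\tau=(v,\vec a,\delta(v,\vec a))$, which costs Player $\alpha$
the amount $\cost_\alpha(\tau)=\cost_\alpha(v,\vec a)\in\ZZ$. We put $n=|V|$, and
let $M\ge1$ bound the absolute values of all costs.

An \emph{outcome} is an infinite sequence $\pi=\tau_0\tau_1\cdots$ of transitions
$\tau_j=(v_j,\vec a_j,v_{j+1})$. Let $\ell_\alpha$ be the least $j$ with
$v_j\in F_\alpha$, or $\infty$ if there is none. If $\ell_\alpha$ is finite, then
$\alpha$ is a \emph{winner} and
$\cost_\alpha(\pi)=\sum_{j<\ell_\alpha}\cost_\alpha(\tau_j)$. Otherwise
$\cost_\alpha(\pi)=\infty$. We write $\pi_{\ge j}$ for the suffix
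$\tau_j\tau_{j+1}\cdots$.

A game is \emph{turn-based} if every state has an owner whose action alone
determines the successor and the costs. It is \emph{single-target} if there is a
state $t$ with $F_\alpha=\{t\}$ for all $\alpha$.

\paragraph{Nash equilibrium}
A \emph{strategy} for Player $\alpha$ maps each finite history of transitions to
an action in $\Act_\alpha$. A \emph{profile} has one strategy per player, and
determines an outcome from $v_0$ and thereby a cost vector. It is a \emph{Nash
equilibrium} (NE) if no player can lower its cost by changing only its own
strategy. The cost vector $\vec c$ of an NE is \emph{Pareto-optimal} if no NE has
a cost vector $\vec d\le\vec c$ with $\vec d\ne\vec c$.

\paragraph{Tame games}
Player $\alpha$ can be \emph{blocked} at $v$ if the other players have strategies
that, from $v$, avoid $F_\alpha$ whatever $\alpha$ does. Let $U_\alpha$ be the set
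of such states.

\begin{definition}
Player $\alpha$ is \emph{tame} if no cycle all of whose states lie in $U_\alpha$
has negative total cost for $\alpha$. A game is \emph{tame} if all its players
are.
\end{definition}

A player with nonnegative costs is tame. So is a player with arbitrary costs who
cannot be blocked anywhere. Different players may be tame for different reasons.

\paragraph{Examples}
\begin{enumerate}
\item\label{ex:none}
[No NE; after~\cite{BDGHM16}] There are states $A$ and $B$, owned by two different
players, and a common target $t$. The owner of $A$ can move to $t$ at no cost, or
to $B$ at cost $-1$ to itself and $0$ to the other player. The owner of $B$ has
the symmetric options. An outcome that stays in $\{A,B\}$ is not that of an NE,
since either player would rather move to $t$. If an outcome moves to $t$, then the
player who makes this move saves $1$ by moving to the other state instead, and
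going to $t$ if the play returns. So there is no NE.

\item\label{ex:inf}
[Infinitely many Pareto-optimal NE] Two players start in a state $s$. The action
vector $(a,a)$ loops at $s$ with cost $(1,-1)$, and $(b,b)$ leads to the common
target with cost $(0,0)$. The other two vectors lead to a sink. For every
$j\in\NN$, the vector $(j,-j)$ is the cost of a Pareto-optimal NE.
\end{enumerate}

\paragraph{Problem formulation}
We consider three decision problems. In the last two, a vector
$\vec c\in(\ZZ\cup\{\infty\})^\Omega$ is part of the input.
\begin{enumerate}
\item[P1] \emph{Existence problem}: Is there an NE?
\item[P2] \emph{Threshold problem}: Is there an NE of cost at most $\vec c$?
\item[P3] \emph{Pareto problem}: Is $\vec c$ a Pareto-optimal NE cost vector?
\end{enumerate}
By Example~\ref{ex:inf}, we cannot in general list all Pareto-optimal vectors.
Corollary~\ref{cor:pareto} lists those in a given box.

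\paragraph{Representation of games}
States and actions are listed explicitly. As in~\cite{AAB18}, the functions
$\delta$ and $\cost$ may be given by circuits. For fixed $k$, their tables can be
computed in polynomial time. Let $K$ be the maximum of $nM$ and the absolute
values of the finite entries of $\vec c$. The encoding is \emph{unary} if $M$ and
these entries are written in unary, and \emph{binary} if all numbers are written
in binary.

\section{Characterization of NE}
\label{sec:char}

We first recall how a deviating player is punished and which outcomes the threat
of punishment sustains. These two steps are known~\cite{BGHM17,BDGHM16}, and we
include the short proofs for our setting. We then translate the result into a
reachability question about counters.

\subsection{Game Against $\alpha$}

Regard the players other than $\alpha$ as one \emph{coalition}. Let
$C_\alpha(v)\in\ZZ\cup\{\pm\infty\}$ be the supremum, over strategies of the
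coalition, of the infimum, over strategies of $\alpha$, of the cost for $\alpha$
of the outcome from $v$. For $T:V\to\ZZ\cup\{\pm\infty\}$, put $\Phi(T)(v)=0$ if
$v\in F_\alpha$, and otherwise
\[
\Phi(T)(v)=\max_{b}\ \min_{a\in\Act_\alpha}
\bigl(\cost_\alpha(v,a,b)+T(\delta(v,a,b))\bigr),
\]
where $b$ ranges over the joint actions of the coalition.

\begin{lemma}
\label{lem:punish}
We have $\Phi(C_\alpha)=C_\alpha$, and the coalition has a memoryless strategy
$\chi_\alpha$ that forces cost at least $C_\alpha(v)$ from every $v$. Moreover,
$C_\alpha(v)=\infty$ iff $v\in U_\alpha$, and finite values of $C_\alpha$ have
absolute value at most $(n-1)M$. The function $C_\alpha$ can be computed in time
polynomial in $M$ and the number of transitions, and in polynomial space under
binary encoding.
\end{lemma}
\begin{proof}
Let $T_0$ be $0$ on $F_\alpha$ and $\infty$ elsewhere, and let
$T_{i+1}=\Phi(T_i)$. This sequence is nonincreasing. Its limit $T$ satisfies
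$\Phi(T)=T$, because finite maxima and minima commute with limits. The next action
of the coalition is determined by the history, so by induction $\alpha$ has a
reply of cost at most $T_i(v)$ to every strategy of the coalition. Hence
$C_\alpha\le T$.

Let $\chi_\alpha$ choose at $v$ a maximizing $b$ in $\Phi(T)(v)$. An outcome
consistent with $\chi_\alpha$ satisfies
$T(v_j)\le\cost_\alpha(\tau_j)+T(v_{j+1})$ for $j<\ell_\alpha$, so its cost is at
least the value of $T$ at its first state. Thus $C_\alpha=T$, and $C_\alpha(v)$ is
the infimum of the costs of paths from $v$ to $F_\alpha$ in the $n$-state graph
obtained by fixing $\chi_\alpha$. This gives the claim about $U_\alpha$. A finite
infimum is attained by a simple path, which gives the bound $(n-1)M$.

To compute $C_\alpha$, iterate $\Phi$ from $T_0$, and after each round replace the
entries below $-nM$ by $-\infty$. The new iterates are nonincreasing and lie
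between $C_\alpha$ and $T_i$, so they converge to $C_\alpha$. After $n$ rounds the
set of entries equal to $\infty$ is stable, and all other entries are at most
$nM$. So the iteration stabilizes within $O(n^2M)$ rounds. Only two consecutive
iterates need to be stored.
\end{proof}

\subsection{Characterizing NE}

For a transition $\tau=(v,\vec a,v')$, let
\[
D_\alpha(\tau)=\min_{b\in\Act_\alpha}
\Bigl(\cost_\alpha(v,\vec a[\alpha\gets b])
+C_\alpha\bigl(\delta(v,\vec a[\alpha\gets b])\bigr)\Bigr),
\]
where $\vec a[\alpha\gets b]$ is $\vec a$ with the action of $\alpha$ replaced by
$b$. By Lemma~\ref{lem:punish}, finite values of $D_\alpha$ have absolute value at
most $nM$. Also, $D_\alpha(\tau)\le C_\alpha(v)$ when $v\notin F_\alpha$, so
\begin{equation}
\label{eq:blocked}
v\notin F_\alpha\ \text{ and }\ D_\alpha(\tau)=\infty
\quad\Longrightarrow\quad v\in U_\alpha .
\end{equation}

\begin{theorem}
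\label{thm:char}
An outcome $\pi$ from $v_0$ is the outcome of an NE iff
$\cost_\alpha(\pi_{\ge j})\le D_\alpha(\tau_j)$ for every player $\alpha$ and
every $j<\ell_\alpha$.
\end{theorem}
\begin{proof}
Consider a profile with outcome $\pi$, and suppose the inequality fails for
$\alpha$ and $j$. Let $\alpha$ follow $\pi$ for $j$ steps and then play an action
attaining $D_\alpha(\tau_j)$, which leads to some state $u$. From there the others
follow a strategy of the coalition. The infimum of the costs of the replies to
that strategy is at most $C_\alpha(u)$. Since the inequality fails strictly, some
reply gives $\alpha$ a total cost below $\cost_\alpha(\pi)$.

Conversely, suppose the inequalities hold. Let all players follow $\pi$, and let
the coalition switch to $\chi_\alpha$ if $\alpha$ alone departs from it. A first
departure at step $j\ge\ell_\alpha$ does not change the cost of $\alpha$. A first
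departure at step $j<\ell_\alpha$ costs $\alpha$ at least $D_\alpha(\tau_j)$ from
that step on, and so does not help.
\end{proof}

\subsection{From Games to Counters}

A \emph{test system} of dimension $k$ is a finite directed multigraph with an
initial state $\qin$ and a final state $\qfin$. Each edge carries an \emph{update}
$\vec u\in\ZZ^k$ and a \emph{guard} $\vec g\in(\ZZ\cup\{-\infty\})^k$. A
\emph{configuration} is a state together with counter values $\vec x\in\ZZ^k$. The
edge changes $\vec x$ to $\vec x+\vec u$, and can be taken only if
$\vec x+\vec u\ge\vec g$. It \emph{tests} counter $i$ if $g_i$ is finite. The
\emph{constants} of the system are the finite entries of its updates and guards. A
run is \emph{accepting} if it leads from $(\qin,\vec 0)$ to the state $\qfin$.

Test systems are \emph{monotone}: a path that can be taken from $\vec x$ can be
taken from every $\vec x'\ge\vec x$. A vector addition system with states (VASS)
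is a test system in which every guard is $\vec 0$.

A system is \emph{plain} if each edge is either an update that tests nothing, or a
single test $x_i\ge0$ with update $\vec 0$. Every system can be made plain by
subdividing its edges: add $\vec u$, subtract the finite entries of $\vec g$, test
the corresponding counters one at a time, and add those entries back.

Fix a game, a vector $\vec c$, and a set $W\subseteq\Omega$ that contains every
$\alpha$ with $c_\alpha<\infty$. Put $I(v)=\{\alpha:v\in F_\alpha\}$. As in the
expanded game of~\cite{AAB18}, we record who has already visited a target. A
\emph{node} is a pair $(v,R)$ with $I(v)\subseteq R\subseteq W$. A transition
$\tau=(v,\vec a,v')$ gives an \emph{arc} from $(v,R)$ to $(v',R\cup I(v'))$ if
both are nodes and
\[
D_\alpha(\tau)=\infty\ \text{ for all }\alpha\notin W,
\qquad
D_\alpha(\tau)\ne-\infty\ \text{ for all }\alpha\in W\setminus R .
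\]
The test system $\Sys_{W,\vec c}$ has one counter per player. Its states are the
nodes, $\qin$ and $\qfin$, and it has the following edges.
\begin{itemize}
\item An edge from $\qin$ to each node $(v,W)$ at which an infinite path of arcs
starts. It changes and tests nothing.
\item The \emph{reverse} of each arc. If the arc starts at $(v,R)$ and comes from
$\tau$, then for each $\alpha\in W\setminus R$ the edge subtracts
$\cost_\alpha(\tau)$ from $x_\alpha$ and has the guard
$x_\alpha\ge-D_\alpha(\tau)$. Other counters are neither changed nor tested.
\item If $(v_0,I(v_0))$ is a node, an edge from it to $\qfin$ with update $\vec 0$
and guard $-\vec c$.
\end{itemize}
There are at most $2^kn+2$ states, and all constants have absolute value at most
$K$.

\begin{lemma}
\label{lem:tosys}
There is an NE with set of winners $W$ and cost at most $\vec c$ iff
$\Sys_{W,\vec c}$ has an accepting run. Each accepting run yields such an NE in
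which the cost of every $\alpha\in W$ is the negated final value of $x_\alpha$.
\end{lemma}
\begin{proof}
Let $\pi$ have set of winners $W$. For $\alpha\notin W$, Theorem~\ref{thm:char}
asks that $D_\alpha(\tau_j)=\infty$ for all $j$. For $\alpha\in W$, it implies
that $D_\alpha(\tau_j)\ne-\infty$ for $j<\ell_\alpha$. The outcomes with set of
winners $W$ that meet these two requirements correspond to the infinite paths of
arcs from $(v_0,I(v_0))$ that reach $V\times\{W\}$.

Cut such a path at a node of $V\times\{W\}$ and reverse the prefix. This gives a
path from $\qin$ to $\qfin$, and every path from $\qin$ to $\qfin$ arises in this
way. For $\alpha\in W$ and $j\le\ell_\alpha$, the value of $x_\alpha$ at the node
that corresponds to $v_j$ is $-\cost_\alpha(\pi_{\ge j})$. So the guards on the
reversed arcs are exactly the inequalities of Theorem~\ref{thm:char} for the
winners, and the last guard says that the cost is at most $\vec c$.
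\end{proof}

All three problems now reduce to acceptance in these systems. For P2 we try every
admissible $W$, and P1 is the case $\vec c=(\infty,\dots,\infty)$. For P3, let
$W=\{\alpha:c_\alpha<\infty\}$ and let $\vec e_\alpha$ be the unit vectors. The
answer is yes iff $\Sys_{W,\vec c}$ has an accepting run, while none of the
systems $\Sys_{W',\vec c}$ with $W'\supsetneq W$ and
$\Sys_{W,\vec c-\vec e_\alpha}$ with $\alpha\in W$ has one.

\section{Computing NE}
\label{sec:computing}

\subsection{Tame Games}

In a tame game, a counter cannot be far below zero if it will be tested later.
This lets us apply Rackoff's argument~\cite{Rac78}, which we recall in the form we
need.

\begin{lemma}
\label{lem:rackoff}
Consider a test system of dimension $k$ with $s$ states and constants of absolute
value at most $H\ge1$, in which every edge tests every counter. If $\qfin$ is
reachable from a configuration, then it is reachable from it in at most
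$(2sH)^{2^{O(k\log k)}}$ steps.
\end{lemma}
\begin{proof}
We find a bound $L_i$ for dimension $i$ by induction, starting with $L_0=s$. Take
a shortest run to $\qfin$ in dimension $i+1$. Suppose some configuration on it has
a counter of value at least $H(L_i+1)$. The system without this counter can finish
from there in $L_i$ steps, and during these steps the counter stays at least $H$
and passes all its tests. So at most $L_i$ steps remain.

The configurations before the first such one are distinct and, except for the
initial one, have all counters in $[-H,H(L_i+1))$. Hence we can take
$L_{i+1}=1+s(H(L_i+2))^{i+1}+L_i$, which gives the stated bound.
\end{proof}

\begin{lemma}
\label{lem:tameshort}
If $\Game$ is tame and $\Sys_{W,\vec c}$ has an accepting run, then it has one of
length at most $(2K)^{2^{O(k\log k)}}$.
\end{lemma}
\begin{proof}
We first claim that, in an accepting run, $x_\alpha\ge-3K$ at every configuration
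$\gamma$ after which $x_\alpha$ is still tested. Let $e$ be the first edge after
$\gamma$ that tests $x_\alpha$. Just after $e$ we have $x_\alpha\ge-K$, so just
before $e$ we have $x_\alpha\ge-K-M$.

Between $\gamma$ and $e$, the counter can be changed only by reversed arcs with
$\alpha\in W\setminus R$. These are consecutive, since $R$ only shrinks along the
run. They do not test $x_\alpha$, so their transitions have $D_\alpha=\infty$. By
\eqref{eq:blocked}, these transitions form a path in $\Game$ whose states, except
perhaps the last, lie in $U_\alpha$. As $\alpha$ is tame, the path costs at least
$-nM$. So $x_\alpha$ grows by at most $nM$ between $\gamma$ and $e$, and at
$\gamma$ it is at least $-K-M-nM\ge-3K$.

Now build a system $\Sys'$ whose states also store a set $\Gamma\subseteq\Omega$
of \emph{live} counters. It starts in $(\qin,\Omega)$ and accepts in
$(\qfin,\emptyset)$. It has edges with update $\vec 0$ that remove a counter from
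$\Gamma$. It also has a copy of each edge of $\Sys_{W,\vec c}$ that tests only
live counters, and this copy updates only the live counters. On all edges, every
guard entry that would be $-\infty$ is set to $-3K$.

By the claim, an accepting run of $\Sys_{W,\vec c}$ gives one of $\Sys'$: remove
each counter right after its last test, or at the start if it is never tested.
Conversely, an accepting run of $\Sys'$ projects to an accepting run of
$\Sys_{W,\vec c}$ that is no longer, since a counter has the same value in both
runs as long as it is live. Apply Lemma~\ref{lem:rackoff} to $\Sys'$, which has
$2^k(2^kn+2)$ states, and recall that $n\le K$.
\end{proof}

\begin{theorem}
\label{thm:tame}
For tame games with a fixed number of players, problems P1--P3 are solvable in
polynomial time under unary encoding, and in polynomial space under binary
encoding. For tame games with any number of players, they are in \EXPSPACE.
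\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tameshort}, we need only consider configurations whose counters
have absolute value at most $(2K)^{2^{O(k\log k)}}$. For fixed $k$ and unary
encoding there are polynomially many of them. We build the system using
Lemma~\ref{lem:punish} and search these configurations.

In general, such a configuration takes $2^{O(k\log k)}\log(2K)$ bits, and the
edges of the system can be generated in space polynomial in $2^k$ and the size of
the input. We guess a run step by step and apply Savitch's theorem.
\end{proof}

\subsection{Two Players with Arbitrary Costs}

Without tameness, even the shortest accepting run can be exponentially long
(Example~\ref{ex:long} below), so we cannot search for it directly. Instead we cut
a run wherever its two counters are close to each other. Between two cuts only one
counter is tested, and such a piece can be analysed with one-counter automata. We
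then combine the pieces by a Bellman--Ford iteration on numbers written in binary.

Fix a plain test system $\Sys$ with two counters $x$ and $y$. Delete the states
from which the graph has no path to $\qfin$, and reject if $\qin$ is deleted. Add
to every state two \emph{decrement loops}, with updates $(-1,0)$ and $(0,-1)$. By
monotonicity, this does not affect the existence of an accepting run.

Let the resulting system have $s$ states, $s'$ edges, and constants of absolute
value at most $H\ge1$. Put
\[
N=s+2Hs',\qquad L=N(N+1)^2,\qquad E=2LH .
\]
If every update is subdivided into \emph{unit steps}, each changing one counter by
at most $1$, then the system has at most $N$ states. We begin with a standard
hill-cutting argument, in the style of~\cite{VP75}.

\begin{lemma}
\label{lem:onedim}
Ignore one counter and its tests. If $\qfin$ is then reachable from some state
with the other counter at a value $z\ge0$, it is reachable from there in at most
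$L$ steps.
\end{lemma}
\begin{proof}
Pass to unit steps and take a shortest run. Once the counter is at least $N$, a
simple path finishes the run in fewer than $N$ steps. So we may assume that $z<N$
and that the counter never exceeds $2N$.

Suppose the counter is below $-N^2$ at some moment. If it never returns to $0$,
then the part of the run after its last visit to $0$ has no tests and more than
$N$ steps, and can be shortened. If it does return, consider for each
$h\in\{0,\dots,N^2\}$ the last visit to the value $-h$ before that moment and the
first visit after it. Two values $h<h'$ give the same pair of states. Delete the
segment between the two earlier visits and the segment between the two later ones.
The part in the middle is raised by $h'-h$, and the rest is unchanged. By
monotonicity this is a shorter run, a contradiction.

So the counter stays in $[-N^2,2N]$, and there are at most $L$ such
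configurations.
\end{proof}

The \emph{height} of a configuration $(q,x,y)$ is $\min(x,y)$. An \emph{anchor} is
a configuration of height at most $E$ with $|x-y|\le E$. A run is
\emph{one-sided} if it tests at most one of the two counters. A \emph{skeleton} is
a sequence of anchors that starts with $(\qin,0,0)$ and in which each anchor is
joined to the next by a one-sided run. It is \emph{accepting} if its last anchor
has state $\qfin$.

\begin{lemma}
\label{lem:skeleton}
$\Sys$ has an accepting run iff it has an accepting skeleton.
\end{lemma}
\begin{proof}
An accepting skeleton clearly gives an accepting run. For the converse, we first
find an accepting run such that
\begin{enumerate}
\item[(i)] every configuration has height at most $E$, and
\item[(ii)] whenever a test is made with $x,y\ge0$, we have $x,y\le E$.
\end{enumerate}
Take any accepting run. If it has no configuration with $x,y\ge0$ and
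$\max(x,y)\ge LH$, then (i) and (ii) hold. Otherwise let $(q,x,y)$ be the first
such configuration, say with $x\ge LH$. All earlier configurations have height
below $LH$, so this one has height at most $LH+H\le E$. By
Lemma~\ref{lem:onedim}, some path of length at most $L$ from $q$ to $\qfin$ passes
its tests of the second counter when that counter starts at $y$. Replace the rest
of the run by decrement loops down to $(LH,\min(y,LH))$, followed by this path.
Along the path, a counter that starts at $LH$ stays nonnegative, and neither
counter exceeds $2LH=E$. So all tests pass, and (i) and (ii) hold.

At $\qfin$, decrement the larger counter until $x=y$. The run now starts and ends
with anchors. Cut it at all its anchors. A piece with one edge is one-sided. In a
longer piece, the inner configurations have $|x-y|>E$, by (i). One step changes
$x-y$ by at most $2H\le E$, so $x-y$ has the same sign at all of them. Suppose
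that $x-y>E$; the other case is symmetric. Every test in the piece has an inner
configuration as an endpoint and leaves the counters unchanged. A successful test
of $y$ would thus be made with $y\ge0$ and $x>E$, contrary to (ii). So the piece
is one-sided.
\end{proof}

A \emph{line} is a pair $\lambda=(q,d)$ of a state and an integer $d$ with
$|d|\le E$. There are $r=s(2E+1)$ lines. Let $\lambda(z)$ be the configuration
with state $q$, difference $x-y=d$ and height $z$. The anchors are exactly the
configurations $\lambda(z)$ with $z\le E$. For lines $\lambda,\mu$ and $z\in\ZZ$,
define
\[
f_{\lambda\mu}(z)=\max\{z'\le E:\ \text{some one-sided run leads from }
\lambda(z)\text{ to }\mu(z')\}.
\]
The maximum of the empty set is $-\infty$, and we put
$f_{\lambda\mu}(-\infty)=-\infty$. Because of the decrement loops,
$f_{\lambda\mu}$ is nondecreasing.

To evaluate $f_{\lambda\mu}$ we use the following result. It combines Theorem~8 of
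Atig et al.~\cite{ACHKSZ16}, which gives a Parikh-equivalent finite automaton,
with Theorem~4.1 of To~\cite{To10}. A \emph{one-counter automaton} is a
nondeterministic automaton with $\varepsilon$-moves and one nonnegative counter,
which it can increment, decrement and test for zero. The \emph{Parikh image} of a
language is the set of vectors of letter counts of its words. A \emph{linear set}
has the form $\vec b+\NN\vec p_1+\dots+\NN\vec p_j$, with base $\vec b$ and
periods $\vec p_1,\dots,\vec p_j$.

\begin{theorem}[\cite{ACHKSZ16,To10}]
\label{thm:parikh}
Fix an alphabet $\Sigma$. Given a one-counter automaton over $\Sigma$, one can
compute in polynomial time a list of linear sets whose union is the Parikh image
of its language. Each set has at most $|\Sigma|$ periods, and all entries of bases
and periods are bounded by a polynomial in the size of the automaton.
\end{theorem}

We also need a simple fact on integer programs of fixed size. Here $\|\cdot\|$ is
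the maximum norm.

\begin{lemma}
\label{lem:ilp}
Let $A\in\ZZ^{3\times8}$ and $\vec b\in\ZZ^8$ have entries of absolute value at
most $P\ge2$, and let $\vec w\in\ZZ^3$. Suppose $\vec b\cdot\vec h$ is bounded
above on $\{\vec h\in\NN^8:A\vec h=\vec w\}$. In time polynomial in $P$ and
$\log(2+\|\vec w\|)$, one can decide whether this set is empty, and otherwise find
a maximizer. Some maximizer has $\|\vec h\|\le P^{O(1)}(1+\|\vec w\|)$.
\end{lemma}
\begin{proof}
Let $\vec h$ be the lexicographically least maximizer, let $\Delta=6P^3$, and let
$J=\{i:h_i\ge\Delta\}$. Suppose the columns of $A$ indexed by $J$ are linearly
dependent. Cramer's rule then gives a nonzero integer vector $\vec g$, supported
in $J$, with $A\vec g=\vec 0$ and $\|\vec g\|\le\Delta$. Both $\vec h+\vec g$ and
$\vec h-\vec g$ are feasible, so both are maximizers. One of them is
lexicographically smaller than $\vec h$, a contradiction.

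So these columns are independent, and $\vec h$ is determined by $J$ and by its
entries outside $J$. We try all these polynomially many choices. Cramer's rule
computes the remaining entries and gives the bound.
\end{proof}

\begin{lemma}
\label{lem:piece}
The value $z'=f_{\lambda\mu}(z)$ can be computed in time polynomial in $N$ and
$\log(2+|z|)$. There is a fixed polynomial $\varphi$ such that, if $z'$ is finite,
then $|z'|\le\varphi(N)(1+|z|)$ and some one-sided run from $\lambda(z)$ to
$\mu(z')$ has length at most $\varphi(N)(1+|z|)$.
\end{lemma}
\begin{proof}
We treat the runs that do not test $y$. The runs that do not test $x$ are
symmetric, and we take the better of the two answers. Write
$\lambda(z)=(q,x_0,y_0)$ and $\mu=(q',d)$.

A one-counter automaton can maintain an integer $x$ and test whether $x\ge0$. It
keeps the sign in its state, and its counter holds $x$ if $x\ge0$ and $-x-1$
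otherwise. We build such an automaton, of size polynomial in $N$, over the
alphabet $\{a_+,a_-,b_+,b_-,c_+,c_-,\sharp\}$. It has three phases.
\begin{enumerate}
\item Starting from $x=0$, it makes any number of increments and decrements of
$x$, reading $a_+$ and $a_-$ respectively.
\item It simulates a path of unit steps from $q$ to $q'$ that does not test $y$.
It reads $\sharp$ for every step, and in addition $b_+$ for an increment of $y$
and $b_-$ for a decrement of $y$.
\item It makes any number of decrements and increments of $x$, reading $c_+$ and
$c_-$ respectively, and accepts if $x=0$.
\end{enumerate}
For an accepted word, let $X$ be the number of letters $a_+$ minus the number of
letters $a_-$. Define $Y$ from $b_\pm$ and $X'$ from $c_\pm$ in the same way. Then
$X$ and $X'$ are the initial and final values of $x$ in the simulated run, $Y$ is
the change in $y$, and the number of letters $\sharp$ is the number of unit steps.
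Every run from $q$ to $q'$ that does not test $y$ is simulated by some accepted
word. We must therefore maximize $z'=X'-\max(d,0)$ subject to
\[
X=x_0,\qquad X'-(y_0+Y)=d,\qquad z'\le E .
\]

Apply Theorem~\ref{thm:parikh}. On each linear set, these constraints are three
equations in at most eight nonnegative variables: one for each period, and one
slack variable. The coefficients are polynomial in $N$, the right-hand sides have
absolute value at most $|z|+N^{O(1)}$, and the objective is bounded above.
Lemma~\ref{lem:ilp} computes the maximum. It also gives a maximizer in which all
letter counts are at most $N^{O(1)}(1+|z|)$, and both bounds follow.
\end{proof}

The algorithm keeps a table that assigns to each line an integer or $-\infty$.

\paragraph*{Initialization:} Set $T_0(\lambda)=0$ for $\lambda=(\qin,0)$, and
$T_0(\lambda)=-\infty$ for all other lines.

\paragraph*{Update:} For $i=0,\dots,r$ and every line $\mu$, set
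\[
T_{i+1}(\mu)=\max\Bigl(T_i(\mu),\ \max_\lambda f_{\lambda\mu}(T_i(\lambda))\Bigr).
\]

\paragraph*{Decision:} Accept if $T_{r+1}\ne T_r$, or if $T_r(\lambda)$ is finite
for some line $\lambda$ with state $\qfin$. Otherwise reject.

\begin{lemma}
\label{lem:alg}
The algorithm accepts iff $\Sys$ has an accepting run. It runs in time polynomial
in $N$.
\end{lemma}
\begin{proof}
The functions $f_{\lambda\mu}$ are nondecreasing. So, by induction, $T_i(\lambda)$
is the greatest $z$ such that a skeleton with at most $i+1$ anchors ends in
$\lambda(z)$. If $T_{r+1}=T_r$, then further updates would change nothing, and the
answer is correct by Lemma~\ref{lem:skeleton}.

Suppose $T_{r+1}\ne T_r$. We must show that there is an accepting run. We choose
lines $\lambda_{r+1},\lambda_r,\dots,\lambda_1$ with
$T_i(\lambda_i)>T_{i-1}(\lambda_i)$. The first exists by assumption. Given
$\lambda_{i+1}$, choose $\lambda_i$ with
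$T_{i+1}(\lambda_{i+1})=f_{\lambda_i\lambda_{i+1}}(T_i(\lambda_i))$. Then
$T_i(\lambda_i)>T_{i-1}(\lambda_i)$, since otherwise $\lambda_{i+1}$ would have
received this value one round earlier.

There are only $r$ lines, so $\lambda_i=\lambda_j=\lambda$ for some $i<j$. Put
$z=T_i(\lambda)$ and $z'=T_j(\lambda)$. Then $z\le T_{j-1}(\lambda)<z'$. The
configuration $\lambda(z)$ is reachable, and the chosen lines give a run from it
to $\lambda(z')$. This run is a cycle that adds $z'-z>0$ to both counters. By
monotonicity it can be repeated until both counters are at least $sH$. A simple
path to $\qfin$ then passes all its tests.

For the running time, let $m_i$ be the largest absolute value of a finite entry of
$T_i$. By Lemma~\ref{lem:piece}, $1+m_{i+1}\le(\varphi(N)+1)(1+m_i)$. So all
entries have $O(r\log N)$ bits, and each of the $O(r^3)$ evaluations takes time
polynomial in $N$.
\end{proof}

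Under binary encoding, $N$ and $r$ can be exponential, and this bound on the
number of bits is too weak. We need a bound in terms of $s$.

\begin{lemma}
\label{lem:expbound}
If $\Sys$ has an accepting run, then it has one in which all counter values have
absolute value at most $N^{O(s)}$.
\end{lemma}
\begin{proof}
Take an accepting skeleton $\lambda_0(z_0),\dots,\lambda_m(z_m)$ with $m$ minimal.
By raising the heights from left to right, we may assume that
$z_{i+1}=f_{\lambda_i\lambda_{i+1}}(z_i)$ for all $i<m$.

Let $i<j$ be positions with the same state. We claim that $z_j>z_i-E$. By
minimality $\qfin$ occurs only at position $m$, so $j<m$. If $z_j\le z_i-E$, then
both counters of $\lambda_j(z_j)$ are at most $z_i$, so decrement loops lead from
$\lambda_i(z_i)$ to $\lambda_j(z_j)$. Together with the next one-sided run, they
form a one-sided run from $\lambda_i(z_i)$ to $\lambda_{j+1}(z_{j+1})$. This gives
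a shorter accepting skeleton, and proves the claim. As $z_j\le E$, we get
$|z_j|\le|z_i|+E$.

Call a position \emph{new} if its state has not occurred before. Suppose $j>0$ is
new, and $|z_i|\le b$ at all earlier new positions $i$. Then $|z_{j-1}|\le b+E$,
and Lemma~\ref{lem:piece} gives $|z_j|\le\varphi(N)(1+b+E)$. There are at most $s$
new positions and $z_0=0$, so all heights have absolute value at most $N^{O(s)}$.
By Lemma~\ref{lem:piece} again, consecutive anchors can be joined by runs of
length $N^{O(s)}$, and the bound on the counters follows.
\end{proof}

\begin{theorem}
\label{thm:two}
For two-player games with arbitrary integer costs, problems P1--P3 are solvable in
polynomial time under unary encoding, and in polynomial space under binary
encoding.
\end{theorem}
\begin{proof}
We have to examine a constant number of systems of the form $\Sys_{W,\vec c}$,
which we build using Lemma~\ref{lem:punish} and make plain. They have polynomially
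many states and edges, and $H\le2K$. Under unary encoding, $N$ is polynomial and
Lemma~\ref{lem:alg} applies. Under binary encoding, $s\log N$ is polynomial. By
Lemma~\ref{lem:expbound}, an accepting run can then be guessed step by step in
polynomial space, and Savitch's theorem applies.
\end{proof}

\begin{corollary}
\label{cor:pareto}
Consider two-player games, or tame games with a fixed number of players, under
unary encoding. Given a game and a number $B$ in unary, one can list in polynomial
time all Pareto-optimal NE cost vectors whose finite entries lie in $[-B,B]$.
\end{corollary}
\begin{proof}
Solve P3 for each of the $(2B+2)^k$ candidates.
\end{proof}

When costs are nonnegative, the game is tame, and the finite entries of every
Pareto-optimal vector lie in $[0,knM]$ \cite[Section~3.2]{AAB18}. So the
polynomial-time theorem of~\cite[Section~4.2]{AAB18} for unary costs is the case
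$B=knM$. We do not claim a better running time in that case.

\section{Hardness Results}
\label{sec:hardness}

We now show that the space bounds above are optimal, and that the assumptions of
Theorems~\ref{thm:tame} and~\ref{thm:two} cannot be dropped together. All lower
bounds hold for the existence problem in turn-based single-target games.
Table~\ref{tab} collects the results.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Players, encoding & Nonnegative \cite{KLST12,AAB18} & Tame & Arbitrary integers\\
\hline
Two, unary & \PTIME & \PTIME & \PTIME\\
Two, binary & \NP-c & \PSPACE-c & \PSPACE-c\\
\hline
Fixed $k\ge3$, unary & \PTIME & \PTIME & undecidable\\
Fixed $k\ge3$, binary & \NP-c & \PSPACE-c & undecidable\\
\hline
Not fixed, either & \NP-c & \EXPSPACE-c & undecidable\\
\hline
\end{tabular}
\caption{The existence problem; ``c'' stands for complete. The last two columns
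are proved in this paper.}
\label{tab}
\end{table}

All reductions go through a converse of Lemma~\ref{lem:tosys}. Call a plain system
\emph{delimited} if no edge enters $\qin$, and the only edge incident with $\qfin$
is a test that enters it.

\begin{lemma}
\label{lem:togame}
From a delimited system $\Sys$ of dimension $k\ge2$, one can construct in
polynomial time a turn-based single-target $k$-player game $\Game_\Sys$ that has
an NE iff $\Sys$ has an accepting run. Moreover:
\begin{enumerate}
\item Every cost is $0$, $\pm1$, or the negation of an entry of an update.
\item The outcome of every NE reaches the target, and on the way traverses an
accepting run backwards, taking at least one step for each edge.
\item If every cycle of $\Sys$ that increases $x_\alpha$ tests $x_\alpha$, then
Player $\alpha$ is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
Intuitively, Player~1 walks through $\Sys$ backwards, and Player~2 keeps Player~1
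to the agreed path by the threat of a veto. At a test of $x_\alpha$, Player
$\alpha$ may leave at no further cost, and will do so if its remaining cost is
positive. Leaving leads to a copy of Example~\ref{ex:none}, so that it does not
create an NE of its own.

The game has the following states. Costs that are not mentioned are $0$.
\begin{itemize}
\item The target $t$ and a state $\sink$, each with only a self-loop.
\item Each state $q\ne\qfin$ of $\Sys$, owned by Player~1. The moves lead to
$\sink$, to the state $e$ for each edge $e$ that enters $q$, and, if $q=\qin$, to
$t$.
\item For each edge $e$ of $\Sys$, with source $p$, two states $e$ and $e'$.
Player~2 owns $e$, and moves either to $e'$ or to $\sink$ (a \emph{veto}). If $e$
is an update $\vec u$, the only move from $e'$ leads to $p$, with cost $-\vec u$.
If $e$ tests $x_\alpha$, then Player $\alpha$ owns $e'$, and either moves to $p$
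or \emph{exits} to $A_\alpha$, at cost $1$ to itself.
\item For each $\alpha$, a copy $A_\alpha,B_\alpha$ of the states of
Example~\ref{ex:none}, with target $t$. Player $\alpha$ owns $A_\alpha$, and some
player in $\{1,2\}\setminus\{\alpha\}$ owns $B_\alpha$.
\end{itemize}
The initial state is $e'$, where $e$ is the test that enters $\qfin$.

By exiting, moving to $B_\alpha$, and moving to $t$ if the play returns, Player
$\alpha$ reaches $t$ at additional cost exactly $0$, whatever the others do. If
the owner of $B_\alpha$ always moves to $t$, then $\alpha$ cannot do better after
an exit.

Let $\pi$ be the outcome of an NE. By the argument of Example~\ref{ex:none}, it
visits no $A_\alpha$. The owner of the initial state could exit, so $\pi$ has
finite cost and reaches $t$. It must do so from $\qin$, and so it traverses
backwards a path of $\Sys$ from $\qin$ to $\qfin$. At a test of $x_\alpha$ on this
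path, the remaining cost of $\alpha$ in $\pi$ is the negated value of $x_\alpha$.
This cost is at most $0$, since $\alpha$ could exit. So the path is an accepting
run.

Conversely, given an accepting run, let the players traverse it backwards and then
move to $t$. Once the sequence of states departs from this plan, Player~2 vetoes
whenever possible, and the owner of each $B_\alpha$ moves to $t$. Since no edge
enters $\qin$, the plan visits $\qin$ only just before $t$. So a departure by
Player~1 at a state $q$, or by Player~2 at a state $e$, ends in $\sink$. The only
other departure is an exit by some $\alpha$. This has additional cost at least
$0$, whereas following the plan costs $-x_\alpha\le0$. So the profile is an NE.

It remains to prove the third claim. The cycle through $A_\beta$ and $B_\beta$ is
negative only for its two owners, and neither can be blocked at the state it owns.
Any other cycle that is negative for $\alpha$ traverses backwards a cycle of
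$\Sys$ that increases $x_\alpha$. It therefore contains a state at which $\alpha$
can exit, and this state is not in $U_\alpha$.
\end{proof}

\begin{example}
\label{ex:long}
Consider the two-counter system that first adds $(-1,0)$, then passes through $m$
consecutive copies of the block
\[
\text{repeat }(1,-2);\quad\text{test }x\ge0;\quad
\text{repeat }(-1,1);\quad\text{test }y\ge0,
\]
and finally repeats $(1,0)$ and tests $x\ge0$. Here ``repeat'' denotes a self-loop
that may be taken any number of times. A block can turn $(-h,0)$ into $(-2h,0)$,
so there is an accepting run.

Each block is entered with values $(x_0,y_0)$ where $y_0\ge0$. At its first test,
$x+y\le2x+y=2x_0+y_0\le2(x_0+y_0)$, and its second loop preserves $x+y$. Hence
$x\le-2^m$ after the last block, and the final loop is taken at least $2^m$ times.
After subdividing the updates, Lemma~\ref{lem:togame} gives a two-player game with
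$O(m)$ states and costs in $\{-1,0,1\}$. It has an NE, and every NE needs at least
$2^m$ steps to reach the target.
\end{example}

\begin{theorem}
\label{thm:hard}
For every fixed $k\ge2$, the existence problem is \PSPACE-hard for tame $k$-player
games with binary costs. When the number of players is not fixed, it is
\EXPSPACE-hard for tame games with costs in $\{-1,0,1\}$.
\end{theorem}
\begin{proof}
The coverability problem asks whether a VASS has a run from a given configuration
to a given state with counters at least a given vector. It is \PSPACE-hard in
dimension two with binary numbers~\cite{BFGHM15}. It is \EXPSPACE-hard in
unbounded dimension, already with unary numbers~\cite{Lip76,Esp98}.

Add a first edge that loads the initial vector, and a last edge that subtracts the
vector to be covered and has guard $\vec 0$. Pad with unused counters if
necessary, and make the system plain. In the unary case, subdivide the updates
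into unit steps. The result is a delimited system in which every cycle tests every
counter. Now apply Lemma~\ref{lem:togame}.
\end{proof}

\begin{theorem}
\label{thm:undec}
For every $k\ge3$, the existence problem is undecidable for turn-based
single-target $k$-player games with costs in $\{-1,0,1\}$.
\end{theorem}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started
with both counters at zero~\cite{Min67}. We construct a delimited system with
three counters $x,y,z$ that has an accepting run iff the machine halts. The
theorem follows by subdividing the updates into unit steps, padding with unused
counters, and applying Lemma~\ref{lem:togame}.

Intuitively, the counters of the machine are encoded in one number $m$, which is
stored as $(m,-m,0)$. A step of the machine multiplies both $m$ and $-m$, using
$z$ as scratch space. The tests cannot force a multiplication to be exact.
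However, we choose the rates of transfer through $z$ so that every inexact
multiplication makes $x+y+z$ negative for good. A single check at the end then
verifies the whole computation.

We now give the details. Each instruction of the machine either increments a
counter, or branches on whether a counter is zero and decrements it if it is not.
Encode counter values $(c_1,c_2)$ after $j$ steps by $m=3^{c_1}5^{c_2}16^j$. The
machine is then described by \emph{rules} of the following form: at location
$\ell$, if $m=ah+b$ for some $h\in\NN$, replace $m$ by $a'h+b'$ and go to location
$\ell'$. If $p\in\{3,5\}$ is the prime of the counter concerned, then
$(a,b,a',b')$ is
\[
\begin{array}{ll}
(1,\,0,\,16p,\,0) & \text{for an increment,}\\
(p,\,0,\,16,\,0) & \text{for the decrementing branch,}\\
(p,\,b,\,16p,\,16b),\ 0<b<p, & \text{for the zero branch.}
\end{array}
\]
In every rule $a'$ is even, and the ratio $\rho=a'/a$ is greater than $2$.

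The system starts by adding $(1,-1,0)$ and moving to the initial location. For
each rule, it has the following \emph{block} from $\ell$ to $\ell'$.
\begin{enumerate}
\item Add $(-b,b,0)$.
\item Repeat $(-a,0,a'/2)$; test $x\ge0$.
\item Repeat $(2,0,-1)$; test $z\ge0$.
\item Repeat $(0,a,-a')$; test $y\ge0$.
\item Repeat $(0,-1,1)$; test $z\ge0$.
\item Add $(b',-b',0)$.
\end{enumerate}
At the halting location it repeats $(-1,1,0)$, tests all three counters, and
accepts.

Suppose the machine halts. If $m=ah+b$, then taking the four loops $h$, $a'h/2$,
$h$ and $a'h$ times turns $(m,-m,0)$ into $(m',-m',0)$, where $m'=a'h+b'$. So the
system can follow the computation. The last loop then brings all counters to $0$,
and the run is accepting.

Conversely, consider an accepting run and one of the blocks it traverses. Let
$(x_0,y_0,z_0)$ be the values after line~1. Then $z_0\ge0$, by the initialization
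or by line~5 of the previous block. Let $\xi,\zeta,\eta\ge0$ be the values tested
in lines 2, 3 and 4 respectively. Line~2 preserves $\rho x+2z$ and line~3
preserves $x+2z$. So after line~3,
\begin{equation}
\label{eq:x}
x=\rho x_0+2z_0-(\rho-1)\xi-2\zeta .
\end{equation}
Line~4 preserves $\rho y+z$, line~5 preserves $y+z$, and neither changes $x$. So
after line~5,
\[
y+z=\rho y_0+\zeta-(\rho-1)\eta .
\]
Let $\theta$ and $\theta'$ be the values of $x+y+z$ before and after the block.
Lines 1 and 6 preserve this sum, so adding the two equations gives
\begin{equation}
\label{eq:sum}
\theta'=\rho\,\theta-(\rho-2)z_0-(\rho-1)(\xi+\eta)-\zeta .
\end{equation}

The sum is $0$ before the first block. By~\eqref{eq:sum}, it is never positive
between blocks, and once it is negative it is negative after all later blocks. The
last loop preserves the sum, and the final tests show that it is nonnegative.
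Hence $\theta=\theta'=0$ in every block. As $\rho>2$, this forces
$z_0=\xi=\eta=\zeta=0$.

Now suppose a block is entered with $x=m$, and its first loop is taken $h$ times.
Then $\xi=0$ means that $m=ah+b$, so the rule is applicable. By~\eqref{eq:x}, the
block is left with $x=a'h+b'$. By induction the run follows the computation of the
machine, which therefore halts.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:tame}, tameness cannot be waived even for one player. It is
Tower-hard to decide whether a VASS of dimension $8$ with unary updates has a run
from $(\qin,\vec 0)$ to $(\qfin,\vec 0)$~\cite{CO22}. Add a ninth counter that
holds the negated sum of the others, and test it only at the end. This test passes
iff the other counters are all $0$. By Lemma~\ref{lem:togame}, the existence
problem has no elementary algorithm for nine-player games with unary costs in
which eight players are tame.
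\end{remark}

\section{Price of Stability}
\label{sec:pos}

The \emph{social cost} of a profile is the sum of the costs of all players. The
\emph{social optimum} $\SO(\Game)$ is its infimum over all profiles. In this
section we consider only games with $\SO(\Game)\ge1$ that have an NE of finite
social cost. The \emph{price of stability} $\PoS(\Game)$ is the least social cost
of an NE, divided by $\SO(\Game)$. For nonnegative costs it is at most exponential
in the size of the game~\cite{AAB18}. With integer costs, this remains true in our
two tractable cases, and fails in general.

\begin{theorem}
For two-player games, and for tame games with a fixed number of players,
$\PoS(\Game)$ is at most exponential in a polynomial of the binary size of
$\Game$. For four-player games with costs in $\{-1,0,1,4\}$, it is not bounded by
any computable function of the size.
\end{theorem}
\begin{proof}
Take $W=\Omega$ and $\vec c=(\infty,\dots,\infty)$ in Lemma~\ref{lem:tosys}. For
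tame games, Lemma~\ref{lem:tameshort} gives an accepting run whose final counter
values, and hence the costs of an NE, are at most exponential in absolute value.
For two players, take the run of Lemma~\ref{lem:expbound} and delete its decrement
loops. This only raises the counters, so the resulting NE has costs at most
$N^{O(s)}$.

For the second claim, take the game of Theorem~\ref{thm:undec} with $k=4$ for a
halting machine. Player~4 owns no reachable state. So we can charge Player~4 the
cost $4$ on every transition without changing the set of NE. The costs of each
transition now sum to a number between $1$ and $7$. The target can be reached in
two steps by an exit, so $1\le\SO\le14$. By Lemma~\ref{lem:togame}, the social
cost of an NE is at least the length of some accepting run. A computable bound on
the price of stability would thus bound the length of a shortest accepting run,
and decide the halting problem.
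\end{proof}

\section*{Related Work}

The model and the results for nonnegative costs are from~\cite{KLST12,AAB18}.
Concurrent games with qualitative objectives are treated in~\cite{BBMU15}. The
closest work on negative costs is~\cite{BDGHM16}. It contains
Example~\ref{ex:none} and a version of Theorem~\ref{thm:char}, and proves that a
turn-based game with a common target set has an NE if the costs of finite plays
are bounded below. Lemma~\ref{lem:punish} adapts the value iteration
of~\cite{BGHM17}. Our contribution is the translation to and from test systems,
the algorithms for two players and for tame games, and the lower bounds that go
with them.

Undecidability is known for some neighbouring problems. Bruy\`ere, Grandmont and
Raskin~\cite{BGR24} prove it for non-cooperative rational synthesis with integer
weights, where one strategy must succeed against all rational responses. Brice,
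Raskin and van den Bogaard~\cite{BRB23} prove it for rational verification with
energy objectives. Theorem~\ref{thm:undec} concerns the mere existence of an NE
with reachability costs.

Several ideas in our proofs are borrowed. Players who verify a counter from
opposite sides by the threat of quitting appear in the work of Ummels and
Wojtczak~\cite{UW11} on stochastic games, and a counter is stored together with
its negation in~\cite{ACMP18}. The encoding by prime powers is
Minsky's~\cite{Min67}. Multiplication by a pair of loops that may stop early is
classical for VASS~\cite{HP79}, and certifying many such operations by one final
check is a central idea of~\cite{CLLLM21}. Test systems generalize control-state
reachability in VASS, and are related to systems with integer
counters~\cite{HH14,BCG26}. In those systems an integer counter is examined only
at the end of the run, whereas ours may be tested at any step.

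\begin{thebibliography}{99}

\bibitem{AAB18}
S.~Almagor, R.~Alur, and S.~Bansal.
Equilibria in quantitative concurrent games. arXiv:1809.10503, 2018.

\bibitem{ACMP18}
S.~Almagor, M.~Cadilhac, F.~Mazowiecki, and G.~A. P\'erez.
Weak cost register automata are still powerful. arXiv:1804.06336, 2018.

\bibitem{ACHKSZ16}
M.~F. Atig, D.~Chistikov, P.~Hofman, K.~Narayan Kumar, P.~Saivasan, and
G.~Zetzsche.
The complexity of regular abstractions of one-counter languages.
In \emph{LICS}, 2016. arXiv:1602.03419.

\bibitem{BCG26}
C.~Bizi\`ere, W.~Czerwi\'nski, R.~Guttenberg, J.~Leroux, V.~Michielini,
{\L}.~Orlikowski, A.~Puch, and H.~Sinclair-Banks.
Reachability in VASS extended with integer counters. In \emph{LICS}, 2026.

\bibitem{BFGHM15}
M.~Blondin, A.~Finkel, S.~G\"oller, C.~Haase, and P.~McKenzie.
Reachability in two-dimensional vector addition systems with states is
PSPACE-complete. In \emph{LICS}, pages 32--43, 2015.

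\bibitem{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey, and M.~Ummels.
Pure Nash equilibria in concurrent deterministic games.
\emph{Logical Methods in Computer Science}, 11(2:9), 2015.

\bibitem{BRB23}
L.~Brice, J.-F. Raskin, and M.~van den Bogaard.
Rational verification and checking for Nash and subgame-perfect equilibria in
graph games. arXiv:2301.12913, 2023.

\bibitem{BDGHM16}
T.~Brihaye, A.~K. Dhar, G.~Geeraerts, A.~Haddad, and B.~Monmege.
Efficient energy distribution in a smart grid using multi-player games.
\emph{EPTCS}, 220:1--12, 2016.

\bibitem{BGHM17}
T.~Brihaye, G.~Geeraerts, A.~Haddad, and B.~Monmege.
Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost
reachability games. \emph{Acta Informatica}, 54(1):85--125, 2017.

\bibitem{BGR24}
V.~Bruy\`ere, C.~Grandmont, and J.-F. Raskin.
As soon as possible but rationally. In \emph{CONCUR}, 2024. arXiv:2403.00399.

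\bibitem{CLLLM21}
W.~Czerwi\'nski, S.~Lasota, R.~Lazi\'c, J.~Leroux, and F.~Mazowiecki.
The reachability problem for Petri nets is not elementary.
\emph{Journal of the ACM}, 68(1), 2021.

\bibitem{CO22}
W.~Czerwi\'nski and {\L}.~Orlikowski.
Lower bounds for the reachability problem in fixed dimensional VASSes.
In \emph{LICS}, 2022. arXiv:2203.04243.

\bibitem{Esp98}
J.~Esparza.
Decidability and complexity of Petri net problems: an introduction.
In \emph{Lectures on Petri Nets I}, LNCS 1491, pages 374--428, 1998.

\bibitem{HH14}
C.~Haase and S.~Halfon.
Integer vector addition systems with states.
In \emph{Reachability Problems}, 2014.

\bibitem{HP79}
J.~Hopcroft and J.-J. Pansiot.
On the reachability problem for 5-dimensional vector addition systems.
\emph{Theoretical Computer Science}, 8:135--159, 1979.

\bibitem{KLST12}
M.~Klimo\v{s}, K.~G. Larsen, F.~\v{S}tefa\v{n}\'ak, and J.~Thaarup.
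Nash equilibria in concurrent priced games.
In \emph{LATA}, LNCS 7183, pages 363--376, 2012.

\bibitem{Lip76}
R.~J. Lipton.
The reachability problem requires exponential space.
Technical Report 62, Yale University, 1976.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Rac78}
C.~Rackoff.
The covering and boundedness problems for vector addition systems.
\emph{Theoretical Computer Science}, 6:223--231, 1978.

\bibitem{To10}
A.~W. To.
Parikh images of regular languages: complexity and applications.
arXiv:1002.1464, 2010. See also E.~Kopczy\'nski and A.~W. To, Parikh images of
grammars: complexity and applications, in \emph{LICS}, 2010.

\bibitem{UW11}
M.~Ummels and D.~Wojtczak.
The complexity of Nash equilibria in stochastic multiplayer games.
\emph{Logical Methods in Computer Science}, 7(3), 2011.

\bibitem{VP75}
L.~G. Valiant and M.~S. Paterson.
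Deterministic one-counter automata.
\emph{Journal of Computer and System Sciences}, 10(3):340--350, 1975.

\end{thebibliography}

\end{document}
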